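# Can a Bandit Adapt Without Falling Behind Its Anchor? Audited Departure from an Arbitrary Policy under Non-stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation repairs a trusted policy in some environments and damages it in others. We ask how small that damage can be made in all environments at once. We consider piecewise-stationary bandits with a known horizon $T$ and a known finite set of reward values. The trusted policy, or anchor, is an arbitrary black box. We audit it on random blocks of rounds, feed it simulated rewards during those blocks, and leave it only when an audit exposes regret. Fix the numbers of arms and reward values, and choose a target $D\le T$. In every environment with $S$ stationary segments, where $S$ is unknown and at most $D^2/T$ up to logarithms, dynamic regret is $O(D)$. In each of these environments, expected total reward is also at most $\widetilde O(ST/D)$ below that of the anchor's own uninterrupted run. For fixed $S$, polylogarithmic harm therefore buys sublinear dynamic regret. With three reward values, the trade-off is optimal up to logarithms for the worst-case anchor.

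## 1 Can adaptation be kept from hurting?

Gulati, Wang and Au [7] let a bandit leave optimistic Thompson sampling only after an e-process crossing. This limits the effect of adaptation under a prior-predictive stationary model. It gives no regret guarantee after a change, and their experiments show that the best time to begin adapting depends on the environment. We ask for protection that survives change. In each environment, a policy should earn almost what its anchor would have earned there. It should also have small dynamic regret when the anchor fails.

With full information, the anchor can be run on the side, and protecting it is inexpensive [4, 10]. With bandit feedback, each deviation withholds an observation that the anchor would have used. All its later decisions may then differ.

Earlier work avoids this difficulty or pays heavily for it. Conservative bandits and the Pareto regret frontier protect a fixed arm [9, 13]. Corralling compares with the regret bounds of stable algorithms, and is impossible for two arbitrary ones [1]. Competing with the actual runs of finite-state policies on arbitrary reward sequences costs $T/\mathrm{polylog}\,T$ [5]. The black-box reduction of Wei and Luo [11] needs an optimistic base algorithm and does not preserve its performance environment by environment. The known trade-offs between stationary and dynamic regret [6, 14] protect performance in a stationary environment.

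Our contribution is to protect one arbitrary policy across piecewise-stationary environments, and to determine the price. The main step shows that a random fraction $\pi$ of the rounds can be taken from any policy while changing the law of its history by at most $\pi L$ in total variation. Here, $L$ is the description length of the environment. A lower bound shows that the resulting dependence on the number of changes is real.

**Setup.** There are $T\ge2$ rounds, a finite set of decisions, and a known finite set of observations. Each observation determines a reward in $[0,1]$. An environment $\nu$ fixes in advance the law $\nu_t(\cdot\mid a)$ of the observation produced by decision $a$ in round $t$. The policy plays $A_t$ and earns $Y_t$. In a $K$-armed bandit, decisions are arms and the observation is one of $M$ reward values. Bernoulli bandits have $M=2$.

Let $\mu_t(a)$ be the mean reward and $\Delta_t(a)=\max_{a'}\mu_t(a')-\mu_t(a)$. A *segment* is a maximal interval on which $\nu_t$ is constant, and $S$ is the number of segments. The dynamic regret of a policy $\mathsf P$ is
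$$R(\mathsf P,\nu)=\mathbb E\sum_{t=1}^T\Delta_t(A_t).$$
The anchor $\mathsf A$ is any policy. It may be randomized, use the clock, and have unlimited memory. The *harm* of $\mathsf P$ in $\nu$ is $R(\mathsf P,\nu)-R(\mathsf A,\nu)$, the expected total reward lost by replacing the anchor. The letters $c$ and $C$ denote positive universal constants that may vary between lines.

## 2 From audits to departure

The audited policy $\mathsf A^+$ uses two standard components besides the anchor.

The first is a learner for changing environments. On any interval of $m$ rounds meeting $s$ segments, a fresh copy that is told $m$ must have
$$\text{regret}\le\tfrac18\sqrt{\kappa sm},\tag{1}$$
where $\kappa\ge8\log T$ is known.

The second is a predictor $q_t(o\mid a,h_{t-1})$, which gives a law for the next observation. For every history $h_T=(a_1,o_1,\dots,a_T,o_T)$, it must satisfy
$$\prod_{t=1}^Tq_t(o_t\mid a_t,h_{t-1})\ \ge\ e^{-L}\prod_{t=1}^T\nu_t(o_t\mid a_t).\tag{2}$$
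The number $L$ may depend on $\nu$. The policy does not use $L$ or $S$.

**When is the anchor audited?** A large gap can be exposed quickly, while a small gap needs a long audit. We therefore use random audits of many lengths, as in the replay schedules of [2, 11]. Given the target $D$, set
$$B=\frac{\kappa T}{D},\qquad b_j=\sqrt{\kappa2^j},\qquad p_j=\frac{b_j}{D},\qquad J=\max\{j:b_j\le B\}.$$
For $0\le j\le J$, the level-$j$ *blocks* are the intervals $\{(i-1)2^j+1,\dots,i2^j\}$ that meet $[1,T]$. Each is marked independently with probability $p_j$. A maximal marked block is an *audit*, and a fresh copy of the learner plays throughout it. In all other rounds, the policy follows the anchor.

**What does the anchor see during an audit?** Pausing the anchor would move every later change to a different point in its history. For a general anchor, nothing controls the effect of that shift. Instead, we keep it running. It recommends $a_t$ and receives a simulated observation drawn from $q_t(\cdot\mid a_t,h_{t-1})$. Here, $h_{t-1}$ is the anchor's own history, including earlier simulated observations. The anchor is never told which observations are real.

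**When is departure authorized?** Let $I^-$ be the block of the same level immediately before $I$, and write $Y(I)=\sum_{t\in I}Y_t$. A completed level-$j$ audit $I$ *fires* if $I^-$ exists and
$$Y(I)-Y(I^-)\ge2b_j.\tag{3}$$
The first firing authorizes departure. A fresh copy of the learner then plays all remaining rounds.

## 3 When adaptation is almost harmless

We first state the guarantee for general decision problems, and then specialize it to bandits.

**Theorem 1 (Bounded harm).** *Let $\nu$ have $S$ segments and satisfy (1) and (2). Suppose $D\le T$ and $D^2\ge8\kappa T(S+\log T)$, and put*
$$H=C\,\frac{\kappa T}{D}\,(L+S+\log T)\log T.$$
*For every anchor $\mathsf A$,*
$$R(\mathsf A^+,\nu)\le\min\{R(\mathsf A,\nu)+H,\ 54D\}.$$
*The probability of authorization is at most $C\,(R(\mathsf A,\nu)+H)(\log T)/D$.*

**Corollary 2 (Bandits).** *Consider $K$ arms and $M$ reward values. For every anchor and every $D\le T$, there is one policy $\mathsf A^+$ such that*
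$$R(\mathsf A^+,\nu)\le\min\Big\{R(\mathsf A,\nu)+CK^2M\,\frac{ST\log^3T}{D},\ \ 54D\Big\}$$
*in every environment whose number of segments satisfies $CKST\log^2T\le D^2$.*

For fixed $K$, $M$ and $S$, the choice $D=T/\log T$ gives harm $O(\log^4T)$ and regret $O(T/\log T)$. The choice $D=T^{3/4}$ gives harm $\widetilde O(T^{1/4})$ and regret $O(T^{3/4})$. These bounds hold for each fixed environment, with no averaging over a prior.

The anchor may be any of the policies compared in [7]. It may also be Bayes-optimal for an arbitrary prior on environments with at most $S$ segments. Corollary 2 then bounds the Bayes regret sacrificed for a worst-case guarantee, uniformly over the prior. This is the restricted Bayes problem of Hodges and Lehmann [8], posed for non-stationary bandits.

**Why does the anchor keep its performance?** Let $Z$ be the set of audited rounds. Every round lies in $Z$ with the same probability $\pi=O(B/D)$. Let $\ell_t$ be the ratio of predicted to true probability for the anchor's $t$th observation. Simulation multiplies the probability of a history by
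$$\mathbb E_Z\prod_{t\in Z}\ell_t\ \ge\ \Big(\prod_{t=1}^T\ell_t\Big)^{\pi}\ \ge\ e^{-\pi L}.$$
The product of the $\ell_t$ is a likelihood-ratio e-process. Testing uses its upper tail, whereas we use its deterministic lower bound. Thus, the audited anchor can be coupled with its own run except with probability $\pi L$. On that exceptional event, the audits still stop its regret near $D$. The cost is about $\pi LD$, which is of order $BL$.

**Why is departure itself inexpensive?** After departure, the learner has regret at most $\rho=\sqrt{\kappa ST}/8$. This is a net loss only if the anchor had less than $\rho$ regret still to come. Audits fire at a rate of about $1/D$ per unit of the anchor's regret. Such a late departure therefore has probability about $\rho/D$, and costs about $\rho^2/D$. Appendix B gives the complete argument.

## 4 When less harm is impossible

Corollary 2 makes the product of harm and regret about $ST$, the square of the minimax dynamic regret for a fixed number of arms. The factor $S$ enters through simulation, so one might hope to remove it by inspecting the anchor's code. This is impossible.

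**Theorem 3 (Matching lower bound).** *Consider two arms with rewards in $\{0,\frac12,1\}$. Suppose $S\ge C\log T$ and $\sqrt{ST}\le D\le cT/\log T$. There is a deterministic anchor with the following property. Any policy with regret at most $D$ in all environments with at most $S$ segments has harm at least*
$$c\,\frac{ST}{D\log^2T}$$
*in one of them. The policy may know the anchor, $S$ and $D$.*

**Why does the number of changes appear?** The anchor reads the parity of many rare signals on its arm. That parity says whether the other arm is about to improve. A policy that checks the other arm may miss a signal without knowing it. To limit the resulting harm, it must check more in the next stage, and so it misses more signals. Unless the allowed harm is about $ST/D$, this escalates until the policy loses track of the anchor. Encoding instructions in rewards follows the lower bound of [5]. The escalation is what produces the trade-off.

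Two simpler limits hold with Bernoulli rewards. The first is the argument of Garivier and Moulines [6].

**Proposition 4.** *Consider two Bernoulli arms.*

*(a) A policy with regret at most $r$ for stationary means $(\frac12,\frac14)$ has regret at least $\frac18\lfloor T/(\lceil8r\rceil+1)\rfloor$ in some environment with at most three segments.*

*(b) For $8\le S\le T$, there are two anchors such that every policy has harm at least $c\sqrt{ST}$ relative to one of them, in some environment with at most $S$ segments.*

By part (a), Corollary 2 is optimal up to logarithms for two arms, fixed $S\ge3$, and every anchor with logarithmic stationary regret. By part (b), the guarantee cannot be extended from one arbitrary anchor to two.

## 5 What is and is not established

With finitely many reward values, any one policy can be given a dynamic regret guarantee while nearly keeping its own expected reward. This holds simultaneously in all piecewise-stationary environments allowed by the target $D$. For a fixed number of arms and three reward values, the worst-case price is determined up to logarithms.

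The horizon is known, and the environment does not react to the policy. Audits occur even under stationarity, and our harm bound is too large to preserve a logarithmic regret rate. We have not optimized the logarithms or the dependence on $K$. The exact price remains open for gradual drift, and for Bernoulli rewards with growing $S$.

## Appendix A. The full algorithm and its bandit components

**In what order is a round played?** Until authorization, round $t$ proceeds as follows.

1. Draw the marks of all blocks that start at $t$.
2. If no audit is in progress and some of these blocks are marked, the longest becomes an audit. Start a fresh learner for its rounds in $[1,T]$.
3. Obtain the anchor's recommendation $a_t$ from $h_{t-1}$.
4. Outside an audit, play $A_t=a_t$ and let $o_t$ be the real observation.
5. Inside an audit, play the learner's decision and give the learner the real observation. Draw $o_t\sim q_t(\cdot\mid a_t,h_{t-1})$ using fresh randomness.
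6. Append $(a_t,o_t)$ to the anchor's history.
7. If an audit ends at $t$ and satisfies (3), hand all remaining rounds to a fresh learner.

**Which learner gives Corollary 2?** AdSwitch [2] has expected dynamic regret at most $C\sqrt{Ksm\log m}$ over $m\ge2$ rounds with $s$ segments and rewards in $[0,1]$. It does not need to know $s$. Hence, (1) holds with $\kappa=CK\log T$.

**Which predictor gives Corollary 2?** We use a change-point mixture in the style of [12]. Under its prior, each round after the first starts a new segment independently with probability $1/T$. In each segment, every arm draws its law independently from the uniform Dirichlet distribution. Let $q_t$ be the posterior predictive law. The left side of (2) is then the marginal likelihood.

The true segmentation has prior probability at least $T^{-(S-1)}/e$. Suppose one arm is observed $n$ times in one segment, with counts $n_1,\dots,n_M$. The marginal likelihood of these observations is
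$$\binom{n+M-1}{M-1}^{-1}\binom{n}{n_1,\dots,n_M}^{-1}.$$
The first factor is at least $(T+1)^{-(M-1)}$. The second is at least their likelihood under any fixed law, since a multinomial probability is at most one. Multiplying over arms and segments gives (2) with $L=SKM\log(T+1)$. Substituting these values of $\kappa$ and $L$ in Theorem 1 proves Corollary 2. ∎

## Appendix B. Proof of bounded harm

For the analysis, let steps 1–6 continue through round $T$ even after an audit fires. Let $\tau$ be the last round of the first audit that fires, with $\tau=T$ if none does. This continued run agrees with $\mathsf A^+$ through $\tau$. Define
$$X=\sum_{t\le\tau,\ t\notin Z}\Delta_t(a_t),\qquad U=\sum_{t\in Z}\Delta_t(A_t),\qquad W=\sum_{t=1}^T\Delta_t(a_t).$$
Thus, $X$ is the regret from following the anchor, $U$ is the regret of all audits, and $W$ is the regret of all recommendations. With $\rho=\sqrt{\kappa ST}/8$, condition (1) gives
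$$R(\mathsf A^+,\nu)\le\mathbb EX+\mathbb EU+\rho\,\mathbb P(\text{some audit fires}).\tag{4}$$

The assumptions imply $T\ge8\kappa$, $J\ge0$ and $2^J\le T/8$. They also give
$$\frac B{\sqrt2}<b_J\le B,\quad \sum_jb_j\le4B,\quad B(S+\log T)\le\frac D8,\quad \rho\le\frac D{16},\quad J+1\le2\log T.\tag{5}$$
Every round is audited with the same probability
$$\pi=1-\prod_j(1-p_j)\le\sum_jp_j\le\frac{4B}D\le\frac12.$$

### How much does simulation change the anchor?

Let $P$ be the law of the anchor's history when it runs alone. Let $P_\omega$ be the law of the collection $\omega$ of all marks. Let $Q$ be the joint law of $\omega$ and the anchor's history $h=h_T$ in the continued run.

**Lemma 5 (Hidden simulation).** *For every history, $Q(h)\ge e^{-\pi L}P(h)$. For every event $E$ determined by $(\omega,h)$,*
$$Q(E)\le2(P_\omega\otimes P)(E)+2\pi L.$$

The lemma is related in spirit to sample amplification [3], which enlarges an i.i.d. sample without being detected. Here, the data are non-stationary, adaptively collected, and delivered online.

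*Proof.* Fix $h$ with $P(h)>0$ and put $\ell_t=q_t(o_t\mid a_t,h_{t-1})/\nu_t(o_t\mid a_t)$. Each $\ell_t$ is positive by (2). The anchor's decision probabilities along $h$ are the same in both runs, so
$$\frac{Q(\omega,h)}{P_\omega(\omega)P(h)}=\prod_{t\in Z(\omega)}\ell_t.$$
Under $P_\omega$, the logarithm of the right side has mean $\pi\sum_t\log\ell_t\ge-\pi L$. Jensen's inequality gives the first claim.

Averaging that mean over $h\sim P$ gives $\mathrm{KL}(P_\omega\otimes P\,\Vert\,Q)\le\pi L$. Relative entropy dominates the unnormalized squared Hellinger distance. By data processing,
$$\Big(\sqrt{Q(E)}-\sqrt{(P_\omega\otimes P)(E)}\Big)^2\le\pi L,$$
which gives the second claim. ∎

### What do the audits cost?

If block $I$ meets $s_I$ segments, an audit there has expected regret at most $b_j\sqrt{s_I}/8$. At level $j$, we have $\sum_I\sqrt{s_I}\le\sum_Is_I\le2T/2^j+S$. Therefore,
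$$\mathbb EU\le\sum_j\frac{b_j^2}{8D}\Big(\frac{2T}{2^j}+S\Big)\le\frac{(J+1)B}4+\frac{SB^2}{4D}\le B\log T.\tag{6}$$

### How much regret can pass before an audit fires?

For a block $I\subseteq[1,T]$, write
$$G(I)=\sum_{t\in I}\Delta_t(A_t),\qquad N(I)=\sum_{t\in I}\big(Y_t-\mu_t(A_t)\big).$$
Conditional on the past and the marks, the Azuma–Hoeffding inequality gives
$$\mathbb P\big(|N(I)|>b_j/2\big)\le2e^{-\kappa/2}\le2T^{-4}.$$
Let $\mathcal N$ be the event that $|N(I)|\le b_j/2$ for all these blocks. There are at most $2T$ of them, so $\mathbb P(\mathcal N^c)\le4T^{-3}$.

Call $I$ *clean* if $I^-$ exists and $I^-\cup I$ lies within one segment. For a clean block,
$$Y(I)-Y(I^-)=G(I^-)-G(I)+N(I)-N(I^-).\tag{7}$$

**Lemma 6.** *We have $\mathbb EX\le52D+1$ and $\mathbb P(X>52D+64D\log T)\le2T^{-2}$.*

*Proof.* Call a clean level-$j$ block $I$ *ready* if
$$\sum_{t\in I^-\setminus Z}\Delta_t(a_t)\ge4b_j\qquad\text{and}\qquad|N(I^-)|\le b_j/2.$$
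Readiness is determined before $I$ starts. No earlier audit can extend into a ready block, because such an audit would contain all of $I^-$. Given the past, a ready block therefore becomes an audit with probability at least $p_j(1-\sum_ip_i)\ge p_j/2$.

If it does, Markov's inequality and (1) give $G(I)\le b_j$ with probability at least $7/8$. We also have $|N(I)|\le b_j/2$ with probability at least $7/8$. When both hold, (7) shows that the audit fires. So a ready block becomes an audit and fires with conditional probability at least $p_j/4$.

Divide the run into steps, each consisting of one unaudited round or one whole audit. Let $\lambda_n$ be the sum of $p_j/4$ over the ready blocks that start when step $n$ starts. Every ready block starts together with a step, and at most one block becomes the audit of that step. Hence, step $n$ fires with conditional probability at least $\lambda_n$, and $\lambda_n\le1$.

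Let $\Lambda$ be the sum of the $\lambda_n$ over the steps through time $\tau$. Then $\mathbb E\Lambda\le\mathbb P(\text{some audit fires})\le1$. Moreover,
$$\exp(\lambda_1+\dots+\lambda_n)\,\mathbf 1\{\text{none of the first }n\text{ steps fires}\}$$
is a nonnegative supermartingale starting at one. Ville's inequality gives $\mathbb P(\Lambda>1+2\log T)\le T^{-2}$.

It remains to compare $X$ with $\Lambda$. Call a level-$j$ block *heavy* if its rounds contribute at least $4b_j$ to $X$. No level-zero block is heavy, so the maximal non-heavy blocks cover $[1,T]$. Each of them has level $J$ or is one of the two children of a heavy block. Writing $j(I)$ for the level of $I$ and using (5),
$$X\le4b_J\Big\lceil\frac T{2^J}\Big\rceil+8\sum_{I\text{ heavy}}b_{j(I)}\le12D+8\sum_{I\text{ heavy}}b_{j(I)}.$$

On $\mathcal N$, the successor of a heavy block is ready and starts by time $\tau$, with at most $2S$ exceptions per level. One exception is the block containing $\tau$. One has a successor that extends past $T$. At most $2(S-1)$ form a pair with their successor that contains a change.

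The exceptions contribute at most $2S\cdot4B\le D$ to the last sum, and the other heavy blocks contribute at most $4D\Lambda$. Thus, $X\le20D+32D\Lambda$ on $\mathcal N$. Both claims follow, since $X\le T$. ∎

Combining (4), (5), (6) and Lemma 6 gives $R(\mathsf A^+,\nu)\le54D$.

### Why is the anchor's regret not exceeded by much?

Call the first firing *paid* if the recommendations have regret at least $\rho$ from the start of that audit through round $T$. The sum $X$ contains only earlier rounds. Hence,
$$V:=X+\rho\,\mathbf 1\{\text{the first firing is paid}\}\le W.$$
Put $v=53D+64D\log T$. By Lemma 6, $V>v$ has probability at most $2T^{-2}$, and always $V\le T$. The variable $W$ is a function of $h$, with $\mathbb E_PW=R(\mathsf A,\nu)$. The first part of Lemma 5 gives
$$\mathbb EV\le\mathbb E_Q\min\{W,v\}+1\le R(\mathsf A,\nu)+\pi Lv+1\le R(\mathsf A,\nu)+CBL\log T+1.\tag{8}$$

We next bound the probability of an unpaid firing. On $\mathcal N$, Equation (7) shows that a clean audit can fire only if $G(I^-)\ge b_j$. The first firing audit $I$ must therefore fall in one of three cases.

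*Case 1: $I$ is not clean.* At each level, at most $2(S-1)$ blocks that could fire are not clean. The probability that any of them is marked is at most $8SB/D$.

*Case 2: audited rounds contribute at least $b_j/2$ to $G(I^-)$.* The mark of $I$ is independent of the run before $I$. At level $j$, the expected number of blocks with this property is at most $2\mathbb EU/b_j$. The probability of this case is therefore at most
$$\sum_jp_j\frac{2\mathbb EU}{b_j}\le\frac{4B\log^2T}D.$$

*Case 3: unaudited rounds contribute at least $b_j/2$ to $G(I^-)$.* Call a level-$j$ block $I$ *late* for $h$ if the recommendations have regret at least $b_j/2$ on $I^-$, and regret below $\rho$ from the start of $I$ onward. An unpaid firing in this case implies the event $E$ that some late block is marked.

Fix $h$ and a level, and consider the first late block. The predecessors of all later ones are disjoint and lie in the tail that begins with it. So there are at most $1+2\rho/b_j$ late blocks at that level. Under the product law, the marks are independent of $h$, giving
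$$(P_\omega\otimes P)(E)\le\sum_jp_j\Big(1+\frac{2\rho}{b_j}\Big)\le\frac{4B+4\rho\log T}D.$$
The second part of Lemma 5 now gives $Q(E)\le(8B+8\rho\log T+8BL)/D$.

Add the three cases and $\mathbb P(\mathcal N^c)$. Since $\rho\le D$ and $\rho^2/D=SB/64$,
$$\rho\,\mathbb P(\text{the first firing is unpaid})\le CB\,(L+S\log T+\log^2T).\tag{9}$$
The right side of (4) is the sum of $\mathbb EV$, $\mathbb EU$ and the left side of (9). Equations (6), (8) and (9) therefore give $R(\mathsf A^+,\nu)\le R(\mathsf A,\nu)+H$.

Finally, apply the argument of Case 2 with $X$ in place of $U$. It bounds the total probability of Case 3, paid or not, by $4(\log T)\,\mathbb EX/D$. By (8), $\mathbb EX\le R(\mathsf A,\nu)+H$. Adding Cases 1 and 2 and $\mathbb P(\mathcal N^c)$ gives the bound on authorization, which proves Theorem 1. ∎

## Appendix C. Proofs of the lower bounds

We begin with a game in which a single bit of information is worth $\sqrt{ST}$. Theorem 3 uses it as its last stage.

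### How can one lost bit cost so much?

Let $s=\lfloor S/8\rfloor$, $w=\lfloor T/(4s)\rfloor$ and $\gamma=1/(4\sqrt w)$. The *key game* depends on a hidden arm $a^\star\in\{1,2\}$ and lasts at most $T/2$ rounds.

It begins with $s$ key rounds. In key round $u$, arm $a$ deterministically pays a bit $z_{a,u}$. All these bits are drawn in advance, independently and uniformly. Then come $s$ periods of length $w$. In period $u$, arm $1+z_{a^\star,u}$ is Bernoulli$(\frac12+\gamma)$ and the other arm is Bernoulli$(\frac12)$.

An *informed* policy plays $a^\star$ in every key round and then plays the better arm in every period.

**Lemma 7.** *Suppose that, with probability at least $p$, a policy starts the key game with posterior probability at least $1/4$ on each value of $a^\star$. Its expected reward in the game is at least $cp\sqrt{ST}$ below that of the informed policy.*

*Proof.* Both policies earn $1/2$ on average in each key round. The observed key bits carry no information about $a^\star$. Hence, in key round $u$, the policy plays the arm other than $a^\star$ with probability at least $p/4$.

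On that event, $z_{a^\star,u}$ is a fair bit independent of everything observed before period $u$. The relative entropy between the two possible laws of the observations in that period is at most $w\cdot16\gamma^2/3=1/3$. By Pinsker's inequality, the worse arm is played with probability at least $1/4$ in each of its rounds. The total shortfall is at least
$$s\cdot\frac p4\cdot\frac{\gamma w}4\ge cp\sqrt{ST}.\qquad∎$$

**Proof of Proposition 4.** For (a), the policy pulls arm 2 at most $4r$ times in expectation. Put $n=\lceil8r\rceil+1$. The claim is trivial if $n>T$. Otherwise, take $n$ disjoint intervals of length $\lfloor T/n\rfloor$. In one of them, arm 2 is never pulled with probability at least $1/2$. Raising its mean to $3/4$ on that interval does not change this probability, and gives the stated regret.

For (b), play the key game from round one with $a^\star$ uniform, and use fair coins on both arms afterward. There are at most $2s+1\le S$ segments. Let the two anchors be the informed policies for $a^\star=1$ and $a^\star=2$. Lemma 7 with $p=1$ gives the claim. ∎

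### Which anchor forces the factor $S$?

We now prove Theorem 3. Take its constant $C$ large and its constant $c$ small. Set
$$d=\lceil\log_2T\rceil,\quad n=\Big\lfloor\frac T{2d}\Big\rfloor,\quad\lambda=\frac S{32T},\quad g_i=2^{-i}\,\frac{16e^6D}n,\quad x_i=g_i^{-2}.$$
The assumptions give $g_0\le1/4$ and $\lambda x_0<1$. Let $k\ge1$ be the first index with $\lambda x_k\ge1$. Then $x_k<4/\lambda\le n/2$ and $k+1\le d$.

The horizon begins with stages $0,\dots,k$, each of length $n$. They occupy at most $T/2$ rounds. During them, arm 1 pays exactly $1/2$, except in *flagged* rounds, when it pays a fair bit. Its mean is always $1/2$.

In stage $i$, each of the first $n-1$ rounds is flagged independently with probability $\lambda$. The last round is flagged or not so that the number of flags has a prescribed parity $\beta_i\in\{0,1\}$. All flags are drawn in advance. Unless stated otherwise, arm 2 is a fair coin, and both arms are fair coins after the stages.

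The anchor plays arm 1 and computes each parity. If $\beta_i=1$ for some $i<k$, it plays arm 2 from stage $i+1$ onward. Otherwise, after stage $k$, it acts as the informed policy of the key game with $a^\star=1+\beta_k$.

Fix a policy with regret at most $D$ in all environments with at most $S$ segments. Let $H\ge0$ be its largest harm in those environments.

The expected number of independent flags is at most $S/64$. By a Chernoff bound, it exceeds $S/8$ with probability at most $e^{-S/8}\le T^{-2}$. Otherwise, each environment below has at most $S/2+2d+4\le S$ segments. Thus, under each of our random environments, average regret is at most $2D$ and average harm is at most $H'=H+1/T$.

Let $P_0$ be the law of the interaction when every parity is zero. Let $m_i$ count the pulls of arm 2 in stage $i$.

### What can the policy fail to notice?

We use two changes of measure.

First, let $\widetilde P$ differ from $P_0$ by raising the mean of arm 2 to $\frac12+g_i$ in stage $i$. Let $F$ be an event determined by the end of stage $i$ and contained in $\{m_i<x_i\}$. Then
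$$\widetilde P(F)\ge e^{-6}P_0(F)^2.\tag{10}$$
Indeed, $F$ involves only the first $\lfloor x_i\rfloor$ of the altered rewards. Under $\widetilde P$, the likelihood ratio of those rewards has second moment at most $(1-4g_i^2)^{-x_i}\le e^6$. The Cauchy–Schwarz inequality gives (10).

Second, fix the policy's transcript through stage $i$, and compare its likelihoods under $\beta_i=0$ and $\beta_i=1$. They are equal if arm 1 was not observed in the last round of the stage. Otherwise, the $m_i$ missed rounds contain an odd number of flags with probability
$$\varepsilon=\tfrac12\big(1-(1-2\lambda)^{m_i}\big).$$
The two likelihoods are then proportional to $\varepsilon$ and $1-\varepsilon$, in some order. In either case,
$$\text{each likelihood is at least }\tfrac13\min\{1,\lambda m_i\}\text{ times the other.}\tag{11}$$

### Why must checking escalate?

*The regret guarantee forces checking in stage zero.* Raise arm 2 by $g_0$ in that stage. On $\{m_0<x_0\}$, regret is at least $g_0n/2$. By (10),
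$$2D\ge\frac{g_0n}2\,e^{-6}P_0(m_0<x_0)^2=8D\,P_0(m_0<x_0)^2.$$
Therefore,
$$P_0(m_0\ge x_0)\ge\tfrac12.\tag{12}$$

*Checking in one stage forces more checking in the next.* For $i<k$, let
$$F_i=\{m_i\ge x_i,\ m_{i+1}<x_{i+1}\}.$$
Consider the random environment with $\beta_i=1$, all other parities zero, and arm 2 raised by $g_{i+1}$ in stage $i+1$. The anchor has zero regret there, so the policy's harm equals its regret. On $F_i$, that regret is at least $g_{i+1}n/2$.

Apply (10) to raise the mean, and then (11) to change the parity. Given the transcript through stage $i$, the second change does not affect the law of stage $i+1$. Since $\lambda x_i<1$,
$$H'\ge\frac{g_{i+1}n}2\cdot\frac{\lambda x_i}3\cdot e^{-6}P_0(F_i)^2=\frac{e^{-6}}{12}\cdot\frac{2^i\lambda n}{g_0}\,P_0(F_i)^2.$$
Summing the resulting geometric series gives
$$\sum_{i<k}P_0(F_i)\le C\sqrt{\frac{H'g_0}{\lambda n}}.\tag{13}$$

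*Heavy checking in the last stage loses the key.* Keep all earlier parities zero, draw $\beta_k$ uniformly, and follow stage $k$ by the key game with $a^\star=1+\beta_k$. The law of $m_k$ is the same as under $P_0$, because $\beta_k$ affects only the last reward of the stage.

On $\{m_k\ge x_k\}$, Equation (11) leaves posterior probability at least $1/4$ on each value of $a^\star$. All means are $1/2$ outside the key game. Lemma 7 gives
$$P_0(m_k\ge x_k)\le\frac{CH'}{\sqrt{ST}}.\tag{14}$$

If $m_0\ge x_0$, then either some $F_i$ occurs or $m_k\ge x_k$. Combining (12)–(14),
$$\frac12\le C\sqrt{\frac{H'g_0}{\lambda n}}+\frac{CH'}{\sqrt{ST}}.$$
The quantity $\lambda n/g_0$ is of order $ST/(D\log^2T)$, which is at most $\sqrt{ST}$ because $D\ge\sqrt{ST}$. Hence, $H'\ge cST/(D\log^2T)$. Under the assumptions on $S$ and $D$, this lower bound is at least $2/T$. It therefore holds for $H$ with half the constant, which proves Theorem 3. ∎
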